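\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}

\begin{document}
\title{A Short Proof of Local Consistency for Graph Learning Via Time-Delay Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the local consistency theorem of Tugnait for penalized estimation of the precision matrix of a delay-embedded Gaussian time series with short- or long-range dependence. We give a short, self-contained proof with the same error radius and confidence level. One blockwise inequality covers the lasso, log-sum, smoothly clipped absolute deviation (SCAD) and minimax concave (MCP) penalties together. One scalar estimate for $u-\ln(1+u)$ yields both the curvature of the loss and the concentration of the sample covariance, so that no tail bound is imported. The original proof relies on a count of nonzero entries that is missing from its stated assumptions. Under that count we recover the whole theorem. Without it, the SCAD and MCP parts stand unchanged, whereas the lasso and log-sum parts require a cap on the regularization parameter. A counterexample shows that this cap cannot be removed, or enlarged by more than a constant factor.
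\end{abstract}

\section{Introduction} \label{intro}
\IEEEPARstart{T}{wo} components of a stationary Gaussian time series are adjacent in its conditional independence graph when they remain dependent after conditioning on all other components \cite{Dahlhaus}. Tugnait \cite{T22,T26} approximates this graph in the time domain. Each component is stacked with its $d$ preceding values, the precision matrix of the stacked vector is estimated by penalized Gaussian pseudo-likelihood, and edges are read off from the nonzero blocks of the estimate.

The main guarantee for this method is \cite[Theorem 1]{T26}. It places a local minimizer of the objective within an explicit Frobenius distance of the true precision matrix, with high probability, for four penalties and for both short-range dependent (SRD) and long-range dependent (LRD) data. The uniqueness and graph recovery theorems of \cite{T26} are deduced from it. The purpose of this paper is to give it a simpler proof.

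\subsection{Related Work} \label{RW}
The proof in \cite{T26} adapts an argument of \cite{T25} for independent multi-attribute data. That argument descends from Rothman \emph{et al.}\ \cite{Rothman}, who play the quadratic growth of the loss against a linear perturbation; Lam and Fan \cite{LamFan} carried the method over to non-convex penalties. For the element-wise lasso there are versions that start from the basic inequality at a minimizer \cite{JvdG,Koike}. We keep this outer scheme, along with the principle that the penalty should absorb the noise off the support \cite{Negahban}.

To handle temporal dependence, \cite{T26} quotes a tail bound of Chen, Xu and Wu \cite{Chen}, which rests on the Hanson--Wright inequality. Our autocovariance estimate is the standard one used in \cite{Chen}. Shu and Nan \cite{ShuNan} showed that two norms of the autocorrelation matrices of the individual components control the sample covariance, and our Lemma 1 has the form of their bound.

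The elementary tools below are also known. Polarization of sample covariances is used in \cite{BickelLevina,Basu}, the Chernoff computation is that of \cite{LaurentMassart}, and the log-determinant estimate is a form of self-concordance \cite[Sec.\ 4.1]{Nesterov}. Everything that we use is proved here.

\subsection{Our Contributions} \label{OC}
The proof is simpler than that of \cite{T26} in four respects.
\begin{itemize}
\item The argument of \cite{T26,T25} derives two bounds on the noise term, mixes them with weights $\alpha$ and $1-\alpha$, and follows an element-level and a block-level edge set throughout. We note that on a zero block the combined penalty already dominates the $\ell_1$ norm. The noise then cancels block by block.
\item That argument is run once for lasso and log-sum and again for SCAD and MCP, through the mean-value theorem. Here the penalty enters only through inequality (\ref{pen}), and the argument is run once.
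\item The matrix Taylor expansion, with its Kronecker-product integral remainder, is replaced by the scalar inequality (\ref{scalar}).
\item The same scalar inequality gives the tail bound directly, with one union bound for all decay exponents. Neither the lemma of \cite{Chen} nor the Hanson--Wright inequality is needed.
\end{itemize}
We also find that the lasso and log-sum parts of \cite[Theorem 1]{T26} are false under the stated assumptions alone (Proposition 1). Theorem 1 therefore carries a condition, (\ref{cap}), which is implied by the sparsity count that \cite{T26} uses implicitly.

\subsection{Notation}
We write $[p]=\{1,\dots,p\}$. For a matrix ${\bm B}$, the symbols $\|{\bm B}\|$, $\|{\bm B}\|_F$ and $|{\bm B}|$ denote the operator norm, Frobenius norm and determinant, while $\|{\bm B}\|_1=\sum_{i,j}|B_{ij}|$ and $\|{\bm B}\|_\infty=\max_{i,j}|B_{ij}|$. An $mp\times mp$ matrix is divided into $m\times m$ blocks ${\bm B}^{(k\ell)}$, $k,\ell\in[p]$. The relations $\succ$ and $\preceq$ refer to the semi-definite order on symmetric matrices, and $\otimes$ is the Kronecker product. True values carry the superscript $\diamond$.

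\subsection{Outline}
Secs.\ \ref{TDE} and \ref{OBJ} recall the model and the estimator. Sec.\ \ref{TA} states the results and compares them with \cite{T26}. Appendices \ref{appA} and \ref{appB} contain the complete proof of the theorem, and Appendix \ref{appC} gives the counterexample.

\section{Time-Delay Embedding} \label{TDE}
\subsection{Multi-Attribute Formulation}
We observe ${\bm x}(1),\dots,{\bm x}(n)\in\mathbb{R}^{p}$, where $p=p_n$ may grow with $n$. Choose a delay $d\ge1$, and set $m=d+1$ and $\bar n=n-d\ge2$. The embedded vector ${\bm y}(t)\in\mathbb{R}^{mp}$ consists of the $p$ consecutive blocks
\[
 [\,x_k(t)\;\; x_k(t-1)\;\cdots\; x_k(t-d)\,]^\top,\qquad k\in[p].
\]
Its true and sample covariances are
\[
 {\bm\Sigma}_y^\diamond=E\{{\bm y}(t){\bm y}^\top(t)\},\qquad
 \hat{\bm\Sigma}_y=\frac1{\bar n}\sum_{t=d+1}^n{\bm y}(t){\bm y}^\top(t).
\]
The target is ${\bm\Omega}_y^\diamond=({\bm\Sigma}_y^\diamond)^{-1}$. Nodes $k\ne\ell$ form an edge when $({\bm\Omega}_y^\diamond)^{(k\ell)}\ne{\bm0}$.

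\subsection{Time Series Model}
The dependence assumption is that of \cite{T26,Chen}.
\begin{itemize}
\setlength{\itemindent}{0.1in}
\item[(A1)] ${\bm x}(t)=\sum_{j\ge0}{\bm A}_j{\bm e}(t-j)$, where the ${\bm e}(t)\in\mathbb{R}^p$ are independent standard Gaussian vectors. For some $\gamma>\frac12$ and $c_a=c_a(p)>0$, every row of ${\bm A}_j$ has Euclidean norm at most $c_a a_j$, where $a_j=(\max(1,j))^{-\gamma}$.
\end{itemize}
The series is SRD if $\gamma>1$, and it may be LRD otherwise.

\section{Objective Function} \label{OBJ}
\subsection{Penalized Negative Pseudo Log-Likelihood}
For $\alpha\in[0,1]$, $\lambda=\lambda_n>0$ and ${\bm\Omega}\succ{\bm0}$, the objective is
\begin{equation} \label{obj}
 \bar{\cal L}({\bm\Omega})=-\ln|{\bm\Omega}|+{\rm tr}(\hat{\bm\Sigma}_y{\bm\Omega})+P({\bm\Omega}),
\end{equation}
with the sparse-group penalty
\[
 P({\bm\Omega})=\alpha\sum_{i\ne j}\rho_\lambda(|\Omega_{ij}|)
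 +(1-\alpha)m\sum_{k\ne\ell}\rho_\lambda(\|{\bm\Omega}^{(k\ell)}\|_F).
\]
Here $i,j\in[mp]$ and $k,\ell\in[p]$.

\subsection{Penalty Functions}
Each penalty is specified on $u\ge0$ by $\rho_\lambda(0)=0$ and its derivative.
\begin{itemize}
\item {\it Lasso}: $\rho_\lambda'(u)=\lambda$.
\item {\it Log-sum} ($\epsilon>0$): $\rho_\lambda'(u)=\lambda\epsilon/(\epsilon+u)$.
\item {\it SCAD} ($a>2$): $\rho_\lambda'(u)=\min\{\lambda,\frac{\max(0,\,a\lambda-u)}{a-1}\}$.
\item {\it MCP} ($b\ge1$): $\rho_\lambda'(u)=\max(0,\lambda-u/b)$.
\end{itemize}
The proof in \cite{T26} requires $b>1$. Values $b<1$ are discussed in Remark 3.

\section{Theoretical Analysis} \label{TA}
The analysis has a probabilistic half (Lemma 1) and a deterministic half (Theorem 1). Both rest on the function
\[
 f(u)=u-\ln(1+u)=u^2\int_0^1\frac{v\,dv}{1+uv},\qquad u>-1 .
\]
Bounding the denominator by $1\pm|u|$ gives
\begin{equation} \label{scalar}
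 f(u)\ge\frac{u^2}{2(1+|u|)},\qquad f(u)\le u^2\;\mbox{ if }|u|\le\tfrac12 .
\end{equation}

Temporal dependence enters through the two rates
\[
 L_n=\begin{cases}1/\bar n,&\gamma>\frac34\\ \ln(\bar n)/\bar n,&\gamma=\frac34\\ \bar n^{2-4\gamma},&\gamma<\frac34\end{cases}
 \quad
 J_n=\begin{cases}1/\bar n,&\gamma>1\\ \ln^2(\bar n)/\bar n,&\gamma=1\\ \bar n^{1-2\gamma},&\gamma<1 .\end{cases}
\]

{\it Lemma 1}. Assume (A1). There is a constant $C_u>0$, depending only on $\gamma$, such that for every $\tau>2$, with $N_1=\ln(2m^2p_n^\tau)/C_u$ and
\begin{equation} \label{delta}
 \delta_{*n}=c_a^2\max\{\sqrt{N_1L_n},\;N_1J_n\},
\end{equation}
the event $\|\hat{\bm\Sigma}_y-{\bm\Sigma}_y^\diamond\|_\infty\le\delta_{*n}$ has probability greater than $1-1/p_n^{\tau-2}$. $\quad\bullet$

The other two assumptions of \cite{T26} are as follows.
\begin{itemize}
\setlength{\itemindent}{0.1in}
\item[(A2)] The graph has at most $s_n^\diamond$ edges, where $s_n^\diamond\ge1$.
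\item[(A3)] The eigenvalues of ${\bm\Sigma}_y^\diamond$ lie in a fixed interval $[\beta_{\min},\beta_{\max}]\subset(0,\infty)$.
\end{itemize}
Edges may be counted as ordered or as unordered pairs. We use only that at most $2s_n^\diamond$ off-diagonal blocks are nonzero. As in \cite{T26}, put\footnote{A second, smaller expression for $\lambda_{nu1}$, namely $(m+1)\sqrt{1+p_n/(m^2s_n^\diamond)}\,\delta_{*n}$, is also printed in \cite{T26}. Our proofs apply to either one.}
\begin{align*}
 R&=8(1+m)/\beta_{\min}^2, & r_n&=\delta_{*n}\sqrt{mp_n+m^2s_n^\diamond},\\
 \lambda_{nu1}&=\frac{(m+1)r_n}{m\sqrt{s_n^\diamond}}, & \lambda_{nu2}&=\max(Rr_n,\lambda_{nu1}).
\end{align*}
Let $\omega_n$ be the least magnitude of a nonzero entry of ${\bm\Omega}_y^\diamond$. Let $q_n$ be the number of nonzero off-diagonal entries of ${\bm\Omega}_y^\diamond$ that lie inside its diagonal blocks.

{\it Theorem 1 (Local Consistency)}. Assume (A1)--(A3), $\tau>2$ and $Rr_n\le0.1/\beta_{\min}$. Suppose that the penalty is
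\begin{itemize}
\item[(i)] lasso, with $2\delta_{*n}\le\lambda_n\le\lambda_{nu1}$ and
\begin{equation} \label{cap}
 \alpha\lambda_n\sqrt{q_n}\le(m+1)r_n ;
\end{equation}
\item[(ii)] SCAD, with $\lambda_n=\lambda_{nu2}\le\omega_n/(a+1)$;
\item[(iii)] log-sum, with $\lambda_n$ as in (i) and $Rr_n\le\epsilon$; or
\item[(iv)] MCP, with $\lambda_n=\lambda_{nu2}\le\omega_n/(b+1)$.
\end{itemize}
Then, with probability greater than $1-1/p_n^{\tau-2}$, the objective (\ref{obj}) has a local minimizer $\hat{\bm\Omega}_{y\lambda}$ such that
\begin{equation} \label{main}
 \|\hat{\bm\Omega}_{y\lambda}-{\bm\Omega}_y^\diamond\|_F\le Rr_n .
\end{equation}
In case (i) this minimizer is global. $\quad\bullet$

{\it Remark 1}. {\it Sample Size Conditions}. The statement in \cite{T26} uses thresholds on $\bar n$, each of which serves to guarantee an inequality. We have written the inequalities themselves: $N_2$ stands for $Rr_n\le0.1/\beta_{\min}$, $N_3$ for $Rr_n\le\epsilon$, and $N_4$, $N_5$ for the bounds involving $\omega_n$. For $\gamma\ge\frac34$, the threshold in \cite[Lemma 2]{T26} stands for $N_1\le L_n/J_n^2$. The first term in (\ref{delta}) is then the larger one, and it is the $\delta_{*n}$ of that lemma. For $\gamma<\frac34$ we have $L_n=J_n^2$, and (\ref{delta}) is the two-case formula given there. The constant $C_u$ is unspecified in \cite{T26}, apart from depending only on $\gamma$. $\quad\Box$

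{\it Remark 2}. {\it Condition (\ref{cap})}. In \cite[Remark 6 and Appendix B]{T26}, the matrix ${\bm\Omega}_y^\diamond$ is taken to have at most $m^2s_n^\diamond$ nonzero off-diagonal entries. Under that count $q_n\le m^2s_n^\diamond$, so (\ref{cap}) follows from $\lambda_n\le\lambda_{nu1}$, and Theorem 1 gives all of \cite[Theorem 1]{T26}. Since $q_n\le m^2p_n$, condition (\ref{cap}) is also automatic if $s_n^\diamond\ge\alpha^2p_n$, in particular if $\alpha=0$, and it always holds at $\lambda_n=2\delta_{*n}$.

The count does not follow from (A2), however. That assumption says nothing about the diagonal blocks, whose off-diagonal entries are penalized too. The next result shows that no proof can do without a condition of this kind. $\quad\Box$

{\it Proposition 1}. Fix $\alpha\in(0,1]$, $\tau>2$, and either the lasso penalty or the log-sum penalty with fixed $\epsilon$. There are models obeying (A1)--(A3), with $m=2$ and $r_n\to0$, and a constant $C'$, such that the following holds for all large $n$. If $\alpha\lambda_n\sqrt{q_n}>C'r_n$, then with probability greater than $1-1/p_n^{\tau-2}$ no local minimizer satisfies (\ref{main}). This applies to $\lambda_n=\lambda_{nu1}$, which meets every hypothesis of Theorem 1 except (\ref{cap}). $\quad\bullet$

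{\it Remark 3}. {\it By-products}. The proof bounds the error by $2.2K/\beta_{\min}^2$, with $K$ as in (\ref{K}). For SCAD and MCP, and for the other two penalties at $\lambda_n=2\delta_{*n}$, we have $K\le(1+2\sqrt2)\,m\,\delta_{*n}\sqrt{p_n+2s_n^\diamond}$. Hence
\[
 \|\hat{\bm\Omega}_{y\lambda}-{\bm\Omega}_y^\diamond\|_F\le9\,m\,\delta_{*n}\sqrt{p_n+2s_n^\diamond}\,/\beta_{\min}^2 ,
\]
which improves on (\ref{main}) by a factor of order at least $\sqrt m$.

For MCP with $0<b<1$, concavity gives $\rho_\lambda(u)\ge b\lambda u/2$ on $[0,\lambda]$, so the same proof works whenever $b\lambda_n\ge2\delta_{*n}$. Since $\lambda_n\ge Rr_n$, this holds for any fixed $b$ once $p_n$ is large. $\quad\Box$

\section{Conclusion}
Local consistency of the delay-embedding estimator follows from a scalar bound on the logarithm and a blockwise comparison of the penalty with the noise. The argument is the same for all four penalties and for SRD and LRD series. It also exposes the bias caused by penalizing entries inside the diagonal blocks, which limits the lasso and log-sum regularization when the graph has far fewer edges than nodes.

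\appendices
\section{Proof of Lemma 1} \label{appA}
In the appendices we drop the subscript $y$, and we write $p,s,q,\lambda,\delta,\beta$ for $p_n,s_n^\diamond,q_n,\lambda_n,\delta_{*n},\beta_{\min}$.

For $i\in[mp]$, let ${\bm v}_i=\bar n^{-1/2}[\,y_i(d+1)\;\cdots\;y_i(n)\,]^\top$. Its covariance ${\bm\Gamma}_i$ has entries $c(t-t')/\bar n$, where $c$ is the autocovariance of one component of ${\bm x}$. By (A1) and the Cauchy--Schwarz inequality, $|c(h)|\le c_a^2\sum_j a_ja_{j+h}$ for $h\ge0$. The sum is finite for $h=0$, and for $h\ge1$ it is at most
\[
 h^{-\gamma}\sum_{j\le h}a_j+\sum_{j>h}j^{-2\gamma}
 =\begin{cases}{\cal O}(h^{-\gamma}),&\gamma>1\\ {\cal O}(\ln(2h)/h),&\gamma=1\\ {\cal O}(h^{1-2\gamma}),&\gamma<1 .\end{cases}
\]
Summing over $h$, we obtain a constant $C=C(\gamma)\ge1$ with
\begin{align*}
 \|{\bm\Gamma}_i\|&\le\frac1{\bar n}\sum_{|h|<\bar n}|c(h)|\le Cc_a^2J_n,\\
 \|{\bm\Gamma}_i\|_F^2&\le\frac1{\bar n}\sum_{|h|<\bar n}c(h)^2\le C^2c_a^4L_n .
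\end{align*}
Take $C_u=(10C)^{-2}$ and $\xi=\ln(2m^2p^\tau)$. By (\ref{delta}), each ${\bm V}={\bm\Gamma}_i$ satisfies
\begin{equation} \label{norms}
 \xi\,\|{\bm V}\|\le\delta/10,\qquad \sqrt\xi\,\|{\bm V}\|_F\le\delta/10 .
\end{equation}

Put ${\bm w}_{ij}^\pm=({\bm v}_i\pm{\bm v}_j)/2$, so that $\hat\Sigma_{ij}=\|{\bm w}_{ij}^+\|^2-\|{\bm w}_{ij}^-\|^2$. The covariances of these two Gaussian vectors add up to $({\bm\Gamma}_i+{\bm\Gamma}_j)/2$. Thus either vector ${\bm w}$ has a covariance ${\bm V}$ with ${\bm0}\preceq{\bm V}\preceq({\bm\Gamma}_i+{\bm\Gamma}_j)/2$, and this ${\bm V}$ also satisfies (\ref{norms}).

The variable $X=\|{\bm w}\|^2-E\|{\bm w}\|^2$ is distributed as $\sum_k\nu_k(g_k^2-1)$, where the $\nu_k$ are the eigenvalues of ${\bm V}$ and the $g_k$ are independent standard Gaussians. For $\theta=\pm5\xi/(2\delta)$ we have $|2\theta\nu_k|\le\frac12$, so (\ref{scalar}) and (\ref{norms}) give
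\[
 \ln E\,e^{\theta X}=\tfrac12\sum_kf(-2\theta\nu_k)\le2\theta^2\|{\bm V}\|_F^2\le\xi/8 .
\]
By Markov's inequality,
\[
 \Pr(|X|>\delta/2)\le2e^{\xi/8-5\xi/4}<2e^{-\xi}=1/(m^2p^{\tau}).
\]
Since ${\bm w}_{ii}^-={\bm0}$, a union bound over the $(mp)^2$ vectors ${\bm w}_{ij}^+$ ($i\le j$) and ${\bm w}_{ij}^-$ ($i<j$) proves the lemma. $\quad\blacksquare$

\section{Proof of Theorem 1} \label{appB}
Let ${\bm W}=\hat{\bm\Sigma}-{\bm\Sigma}^\diamond$, and work on the event $\|{\bm W}\|_\infty\le\delta$ of Lemma 1. Minimize $\bar{\cal L}$ over all ${\bm\Omega}\succ{\bm0}$ with $\|{\bm\Omega}-{\bm\Omega}^\diamond\|_F\le Rr_n$. The minimum is attained, because $\bar{\cal L}$ is continuous on this bounded set and tends to $+\infty$ at its singular limit points. Call a minimizer $\hat{\bm\Omega}={\bm\Omega}^\diamond+{\bm\Delta}$, and let $z=\|{\bm\Delta}\|_F$.

It suffices to show that $z<Rr_n$. Then $\hat{\bm\Omega}$ is an interior point, hence a local minimizer of (\ref{obj}), and for the lasso it is a global minimizer by convexity. We have $0\ge\bar{\cal L}(\hat{\bm\Omega})-\bar{\cal L}({\bm\Omega}^\diamond)=D+T$, where
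\begin{align*}
 D&={\rm tr}({\bm\Sigma}^\diamond{\bm\Delta})-\ln|{\bm I}+{\bm\Sigma}^\diamond{\bm\Delta}|,\\
 T&={\rm tr}({\bm W}{\bm\Delta})+P({\bm\Omega}^\diamond+{\bm\Delta})-P({\bm\Omega}^\diamond).
\end{align*}

{\it The term $D$}. The eigenvalues $\mu_j$ of $({\bm\Sigma}^\diamond)^{1/2}{\bm\Delta}({\bm\Sigma}^\diamond)^{1/2}$ exceed $-1$. Their Euclidean norm $\|{\bm\mu}\|$ is the Frobenius norm of this matrix, so $\|{\bm\mu}\|\ge\beta z$. As $u^2/(1+u)$ increases on $u\ge0$ and $\beta z\le0.1$, (\ref{scalar}) gives
\begin{equation} \label{D}
 D=\sum_jf(\mu_j)\ge\frac{\|{\bm\mu}\|^2}{2(1+\|{\bm\mu}\|)}\ge\frac{\beta^2z^2}{2.2}.
\end{equation}

{\it The term $T$}. Set $\kappa=\lambda$ for lasso and log-sum, and $\kappa=0$ for SCAD and MCP. If ${\bm U}$ is an entry or a block of ${\bm\Omega}^\diamond$, and ${\bm H}$ is the matching part of ${\bm\Delta}$, then
\begin{multline} \label{pen}
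 \rho_\lambda(\|{\bm U}+{\bm H}\|_F)-\rho_\lambda(\|{\bm U}\|_F)\\
 \ge\begin{cases}\delta\|{\bm H}\|_F,&{\bm U}={\bm0}\\ -\kappa\|{\bm H}\|_F,&{\bm U}\ne{\bm0}.\end{cases}
\end{multline}
Indeed, $\|{\bm H}\|_F\le Rr_n$, and $\lambda\ge2\delta$ in all cases because $\lambda_{nu1}\ge(m+1)\delta$. The first line follows from $\rho_\lambda(u)\ge\lambda u/2$, which holds for all $u$ (lasso), for $u\le\epsilon$ (log-sum) and for $u\le\lambda$ (SCAD, MCP), hence for $u\le Rr_n$. The second line holds with $\kappa=\lambda$ because $\rho_\lambda$ is $\lambda$-Lipschitz. For SCAD and MCP it holds with $\kappa=0$, because both arguments are at least $\omega_n-\lambda$, and $\rho_\lambda$ is constant from there on.

Now write $T=\sum_{k,\ell}T_{k\ell}$, where $T_{k\ell}$ collects the terms belonging to block $(k,\ell)$, and let ${\bm H}={\bm\Delta}^{(k\ell)}$. The trace contributes at least $-\delta\|{\bm H}\|_1$ to $T_{k\ell}$. Since ${\bm H}$ has $m^2$ entries,
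\[
 \|{\bm H}\|_1\le\alpha\|{\bm H}\|_1+(1-\alpha)m\|{\bm H}\|_F\le m\|{\bm H}\|_F .
\]
For $k\ne\ell$, (\ref{pen}) shows that the penalty contributes at least $\delta$ times the middle expression on a non-edge, and at least $-\kappa$ times it on an edge. In a diagonal block the penalty can decrease only at the $q^{(k)}$ nonzero off-diagonal entries, where $\sum_kq^{(k)}=q$. Therefore
\[
 T_{k\ell}\ge\begin{cases}
 0,&\mbox{non-edge}\\
 -(\delta m+\kappa m)\|{\bm H}\|_F,&\mbox{edge}\\
 -(\delta m+\alpha\kappa\sqrt{q^{(k)}})\|{\bm H}\|_F,&k=\ell .\end{cases}
\]
Summing and applying the Cauchy--Schwarz inequality gives $T\ge-Kz$, with
\begin{equation} \label{K}
 K=\delta m\sqrt{p+2s}+\kappa m\sqrt{2s}+\alpha\kappa\sqrt q .
\end{equation}
As $m\ge2$, the first term is at most $\sqrt m\,r_n\le(m+1)r_n/2$. The other two vanish if $\kappa=0$. Otherwise they are at most $\sqrt2(m+1)r_n$ and $(m+1)r_n$, by $\lambda\le\lambda_{nu1}$ and (\ref{cap}). Thus $K\le3(m+1)r_n$.

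Finally, $D\le-T\le Kz$ and (\ref{D}) yield
\[
 z\le\frac{2.2K}{\beta^2}\le\frac{6.6(m+1)r_n}{\beta^2}<Rr_n .\qquad\blacksquare
\]

\section{Proof of Proposition 1} \label{appC}
Take $d=1$ and $p=\lfloor\sqrt n\rfloor$. Let ${\bm Q}$ agree with ${\bm I}_p$ except that $Q_{12}=Q_{21}=\frac12$, and let
\[
 {\bm x}(t)={\bm Q}^{1/2}\big(2{\bm e}(t)+{\bm e}(t-1)\big).
\]
Then (A1) holds with $c_a=\gamma=2$, and
\[
 {\bm\Sigma}^\diamond={\bm Q}\otimes\begin{bmatrix}5&2\\2&5\end{bmatrix},\quad
 {\bm\Omega}^\diamond={\bm Q}^{-1}\otimes\frac1{21}\begin{bmatrix}5&-2\\-2&5\end{bmatrix}.
\]
The eigenvalues of ${\bm\Sigma}^\diamond$ lie in $[\frac32,\frac{21}2]$. The only edge is $\{1,2\}$, so $s=2$ is valid under either way of counting. The diagonal blocks contain $q=2p$ nonzero off-diagonal entries, each equal to $-\frac2{21}$ or $-\frac8{63}$. Also, $r_n=\delta\sqrt{2p+8}={\cal O}(n^{-1/4}\sqrt{\ln n})\to0$.

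Suppose that the event of Lemma 1 occurs and that a local minimizer $\hat{\bm\Omega}$ satisfies (\ref{main}). For large $n$ we have $\|\hat{\bm\Omega}^{-1}\|\le21$, so
\[
 \|\hat{\bm\Omega}^{-1}-{\bm\Sigma}^\diamond\|_F
 =\|\hat{\bm\Omega}^{-1}({\bm\Omega}^\diamond-\hat{\bm\Omega}){\bm\Sigma}^\diamond\|_F\le221\,Rr_n .
\]
For large $n$ we also have $0<|\hat\Omega_{ij}|<1$ at each of the $q$ positions above. The group penalty does not involve these positions, and $\bar{\cal L}$ is differentiable at $\hat{\bm\Omega}$ in the variable $\Omega_{ij}=\Omega_{ji}$. The derivative must vanish, so
\[
 \big|[\hat{\bm\Omega}^{-1}-\hat{\bm\Sigma}]_{ij}\big|=\alpha\rho_\lambda'(|\hat\Omega_{ij}|)\ge\eta\alpha\lambda ,
\]
where $\eta=1$ for the lasso and $\eta=\epsilon/(1+\epsilon)$ for log-sum. Taking the Euclidean norm over these $q$ positions gives
\[
 \eta\alpha\lambda\sqrt q\le221\,Rr_n+\delta\sqrt q\le(221R+1)\,r_n .
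\]
This proves the claim with $C'=(221R+1)/\eta$. Lastly, $\lambda_{nu1}\ge\frac34r_n$ and $q\to\infty$, so $\alpha\lambda_{nu1}\sqrt q>C'r_n$ for all large $n$. The remaining hypotheses of Theorem 1 hold for large $n$, because $\lambda_{nu1}\ge2\delta$ and $r_n\to0$. $\quad\blacksquare$

\end{document}
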